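# Identification and Estimation of Multiple Treatment Effects under Random Coefficient Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when continuous instruments can compare several treatments on a common population if individuals respond to the instruments in different ways. We study multinomial choice with arbitrarily distributed random coefficients, tastes of full support, bounded instruments, and unrestricted selection on outcomes. Our main result is a dichotomy. With $d$ treatments, either: (i) A local instrumental variable estimand of order at most $d-1$ identifies a positively weighted average of the effect of interest, which is root-$n$ estimable; or (ii) No such average is identified, and a population in which every type gains can be observationally equivalent to one in which every type loses, even if the distribution of types is known. An explicit polynomial identity on the support of the random coefficients decides which case occurs. The identity reduces to monotonicity when $d=2$. With three or more treatments, monotonicity is neither necessary nor sufficient. We also characterize when averages with signed weights are identified, and show that all regular treatment effects are generated by finitely many generalized Slutsky restrictions. Finally, the smallest order $r$ at which the identity holds sets the effective sample size at $n\delta^{2r}$, where $\delta$ is the range of the instruments.

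## 1 Introduction

When treatment effects are heterogeneous, instrumental variables owe their causal interpretation to restrictions on choice. For a binary treatment the standard restriction is monotonicity, which delivers local average and marginal treatment effects (Imbens and Angrist, 1994; Heckman and Vytlacil, 2005). It has been much harder to say what should replace it when there are three or more treatments. An instrument then moves individuals across several margins at once, and extensions of monotonicity typically identify the effect of one treatment against a mixture of the others (Heckman and Pinto, 2018). Continuous instruments can separate the margins when they act through thresholds common to all individuals (Heckman, Urzua and Vytlacil, 2008; Lee and Salanié, 2018). That requirement, however, excludes the heterogeneous sensitivity to incentives on which applied discrete choice is built (McFadden and Train, 2000).

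In this paper, we find the necessary and sufficient replacement for monotonicity in the random coefficient model of choice. Our framework has three features: (i) The utility of each of $d$ treatments is linear in the instruments, with individual coefficients whose support $\mathbf B$ is arbitrary; (ii) Tastes have full support and may be related in any way to potential outcomes; and (iii) The instruments are continuous but bounded, so that identification at infinity is unavailable. We ask whether a given contrast of potential outcomes is identified on average for *any* population.

Our main result shows there are only two possibilities. If a certain polynomial identity has a positive solution on $\mathbf B$, then derivatives of order at most $d-1$ of observable regressions identify a positively weighted average of the contrast. If it has none, then no positively weighted average is identified by any method. Moreover, for a comparison of two treatments there are then two observationally equivalent populations, with the same choice behavior, such that the first treatment is strictly better for every individual in one and strictly worse for every individual in the other.

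The criterion has several consequences. With a third treatment available, positively weighted effects can be identified in the presence of any share of defiers. Conversely, every instrument may move all individuals in the same direction while no comparison is identified. With $d\ge3$ treatments and $d-1$ instruments of full rank, comparing all pairs requires the coefficients to be common up to an individual scale. When instruments shift attributes such as price and travel time, two treatments can be compared exactly when a chain of shared attributes links them.

Three further results complete the analysis. First, the same identity without the positivity requirement decides whether any average with signed weights is identified. Second, we obtain all the linear equality restrictions that the model places on choice probabilities, and with them all treatment effects that admit a square integrable weighting representation. Third, the order of the identity governs statistical precision, with matching upper and lower bounds.

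Our starting point is Navjeevan, Pinto and Santos (2023). They show that a parameter is identified if and only if it lies in the closure of the range of a linear map $\Upsilon$; Goff (2024) gives a related criterion for discrete instruments. These criteria test one parameter at a time. Whether any comparison of treatments passes the test is a question about the intersection of several closed ranges, and it is this question that we resolve for random coefficient selection.

The positive half of our dichotomy extends the derivative formulas of Heckman, Urzua and Vytlacil (2008), Lee and Salanié (2018), and Mountjoy (2022), who give sufficient conditions. Gautier and Hoderlein (2015) allow for random coefficients with a binary treatment, one coefficient of known sign, and support or tail conditions. On the negative side, Kaji (2026) shows that margin-specific effects are not identified in conventional multi-arm trials, and Bhuller and Sigstad (2024) characterize when two stage least squares has proper weights. To our knowledge, no necessary and sufficient condition was available for multiple treatments with continuous instruments and heterogeneous responses.

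Our proofs borrow several ideas. Choice probabilities are derivatives of a surplus function (McFadden, 1981), and their higher derivatives reveal moments of random coefficients (Fox et al., 2012; Allen and Rehbeck, 2020). We argue one polynomial degree at a time, as in the moment conditions for the Radon transform (Helgason, 1999). At each degree we use the separation argument of Stiemke (1915) and Dalang, Morton and Willinger (1990). The main new step is to assemble finitely many such separations into a perturbation that is positive for every type and exactly invisible at a continuum of instrument values.

Section 2 introduces the model and examples, and Section 3 previews the results in a model of college choice. Sections 4 and 5 study identification and estimation, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

We observe an outcome $Y\in[0,1]$, a treatment $T\in\mathbf T\equiv\{1,\dots,d\}$ with $d\ge2$, and an instrument $Z\in\mathbf R^m$. Covariates are held fixed throughout. Potential outcomes are $Y^\star\equiv(Y^\star(1),\dots,Y^\star(d))$, and the treatment chosen at instrument value $z$ is
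$$T^\star(z)=\arg\max_{t\in\mathbf T}\ \{B_tz+U_t\},\tag{1}$$
with ties broken by a fixed rule. Here $B$ is a random $d\times m$ matrix with rows $B_t$, and $U$ is a vector of tastes. We call $\theta\equiv(B,U)$ the type. Since only utility differences matter, we regard $U$ and $Bz$ as elements of $\mathbf V$, the space $\mathbf R^d$ modulo constant vectors.

**Assumption 2.1.** *(i) $(Y^\star,\theta,Z)\sim Q_0$, with $Y^\star\in[0,1]^d$ and $(Y^\star,\theta)$ independent of $Z$; (ii) We observe $T=T^\star(Z)$, $Y=Y^\star(T)$, and $Z$, with $(Y,T,Z)\sim P$.*

**Assumption 2.2.** *(i) Given $B=b$, $U$ has a density $f(u|b)$ on $\mathbf V$ that is positive and continuous in $u$; (ii) There are a nondegenerate distribution $\rho$ on $[0,1]$ and a function $\eta(b,u)\in(0,1]$, continuous in $u$, such that $Q_0(Y^\star(t)\in\cdot\,|\theta)\ge\eta(\theta)\rho(\cdot)$ for all $t$; (iii) $\|Z\|\le\bar z<\infty$, and $Z$ has a density $\pi$ that is bounded away from zero on some open ball $\mathbf O$.*

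Assumption 2.2(i) covers mixed logit and probit models and leaves the distribution of $B$ free. Assumption 2.2(ii) keeps outcomes away from the boundary of the model. It holds, for instance, for a binary outcome whose success probabilities are continuous in $u$ and lie in $(0,1)$. Our nonidentification results use only the boundedness in Assumption 2.2(iii).

Restrictions on selection are summarized by the support $\mathbf B$ of $B$. The *model* consists of all distributions $Q$ satisfying Assumption 2.1(i) under which $B\in\mathbf B$ and $U$ has a density given $B$. A parameter is *identified* if it takes one value across the distributions in the model that induce $P$ and under which it is defined. Expectations without a subscript are under $Q_0$.

Fix a nonzero contrast $a\in\mathbf R^d$ with $\sum_ta_t=0$, and let $A\equiv\{t:a_t\neq0\}$. We label treatments so that $1,2\in A$. The leading case is $a'Y^\star=Y^\star(1)-Y^\star(2)$. Our parameters of interest are
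$$\lambda_Q(w)\equiv E_Q[w(\theta)\,a'Y^\star]\tag{2}$$
for weights with $E|w(\theta)|<\infty$. We call $w$ *positive* if $w\ge0$ almost surely and $E[w]>0$. The ratio $\lambda_{Q_0}(w)/E[w]$ is then a convex average of individual effects. The average effect for any group of types has this form.

### 2.1 Examples

**Example 2.1.** With $d=2$, equation (1) is a binary random coefficient selection model, as in Gautier and Hoderlein (2015). ∎

**Example 2.2.** Let $B=\beta\bar b$, where $\bar b$ is a fixed matrix mapping $\mathbf R^m$ onto $\mathbf V$ and $\beta\neq0$ is a random scalar. A constant $\beta$ gives the additive random utility model. If $\beta$ takes both signs, the population contains defiers. ∎

**Example 2.3.** Treatments have attributes $j=1,\dots,J$, such as price and travel time. An instrument $z_{tj}$ improves attribute $j$ of treatment $t$ for each $t$ in a set $\mathbf T_j\subseteq\{1,\dots,d-1\}$, and treatment $d$ is an outside option. Thus
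$$B_tz=\sum_{j:\,t\in\mathbf T_j}\beta_jz_{tj},$$
where the marginal utilities $(\beta_1,\dots,\beta_J)$ are positive and have a joint density. ∎

**Example 2.4.** A researcher may know only the ranking of each instrument's effects on the different utilities. Such restrictions correspond to a set $\mathbf B$ with nonempty interior. ∎

## 3 Choosing a College

We first illustrate the results in a design modeled on Mountjoy (2022). A student attends a two-year college $(t=1)$, a four-year college $(t=2)$, or no college $(t=3)$. The instruments are the distances to the two colleges, and the utilities are
$$\beta_1z_1+U_1,\qquad\beta_2z_2+U_2,\qquad U_3,$$
with $\beta_1\beta_2\neq0$ almost surely. Let $m_t(z)\equiv E[Y1\{T=t\}|Z=z]$.

### 3.1 Identification Without Monotonicity

Suppose $\beta_1=\beta_2=\beta$, but some students prefer to study far from home, so that $\beta$ takes both signs. Every change in the instruments then produces flows in opposite directions.

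Each student is indifferent among all three options at exactly one instrument value,
$$Z^\star\equiv\big((U_3-U_1)/\beta,\ (U_3-U_2)/\beta\big).$$
She chooses $t=1$ on the cone of points $Z^\star+x_1(1,1)+x_2(0,-1)$, where $x_1,x_2>0$ if $\beta>0$ and $x_1,x_2<0$ if $\beta<0$. For smooth $\phi$ with compact support in $\mathbf O$, let
$$\nu_1\equiv-\partial_{z_2}(\partial_{z_1}+\partial_{z_2})\phi,\qquad\nu_2\equiv-\partial_{z_1}(\partial_{z_1}+\partial_{z_2})\phi.$$
Since $\nu_1=\partial_{x_1}\partial_{x_2}\phi$, its integral over *either* cone equals $\phi(Z^\star)$. The same holds for $\nu_2$ and $t=2$. Hence
$$\int(\nu_1m_1-\nu_2m_2)\,dz=E\big[\phi(Z^\star)(Y^\star(1)-Y^\star(2))\big].\tag{3}$$
For $\phi\ge0$, compliers and defiers both receive nonnegative weight. A first derivative would weight them with opposite signs, and the third option supplies a second derivative that cancels the sign.

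### 3.2 Monotonicity Without Identification

Suppose instead that $\beta_1<0$ and $\beta_2<0$, so that each distance pushes all students in the same direction. If $\beta_1/\beta_2$ is not constant, then Theorem 4.2 and Corollary 4.1 imply that no nonzero weighted average of any contrast is identified. Two values of the ratio suffice. By Theorem 4.1, a population in which two-year college is better than four-year college for everyone can then generate the same data as one in which it is worse for everyone.

## 4 Identification

### 4.1 Two Preliminary Lemmas

For $\kappa_t\in L^2(P_Z)$, define
$$\Upsilon_t(\kappa_t)(\theta)\equiv\int\kappa_t(z)1\{T^\star(z)=t\}\pi(z)\,dz.$$
This is the map of Navjeevan, Pinto and Santos (2023), applied to one treatment at a time. We call a function $g$ of $\theta$ *admissible* if $g/\eta$ is bounded. We call it *$t$-invisible* if, in addition, $E[g(\theta)1\{T^\star(z)=t\}]=0$ for all $\|z\|\le\bar z$. Our first lemma restates the parts of their analysis that we need.

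**Lemma 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) Every $Q$ in the model that induces $P$ satisfies $\sum_tE_Q[\Upsilon_t(\kappa_t)Y^\star(t)]=E_P[Y\kappa_T(Z)]$.*

*(ii) If $\lambda_{Q_0}(w)$ is identified, then $E[wg]=0$ for every $t\in A$ and every $t$-invisible $g$. This remains true if the distribution of $\theta$ is known.*

By part (i), $\lambda_{Q_0}(w)$ is identified if $w=\Upsilon_t(\kappa_t)$ for every $t\in A$. The difficulty is that one weight must be reached from several treatments. Our second lemma turns this requirement into algebra. Let $\Xi\equiv\{\xi\in\mathbf R^d:\sum_t\xi_t=0\}$.

**Lemma 4.2.** *Let Assumption 2.2(iii) hold, $\kappa_1,\dots,\kappa_d\in L^2(P_Z)$, and $b\in\mathbf B$.*

*(i) $\Upsilon_t(\kappa_t)(b,\cdot)=0$ almost everywhere if and only if $E[\kappa_t(Z)e^{\xi'bZ}]=0$ for all $\xi\in\Xi$.*

*(ii) $\sum_t\Upsilon_t(\kappa_t)(b,\cdot)=0$ almost everywhere if and only if $E[\kappa_t(Z)]=0$ for all $t$ and*
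$$\sum_{t\in\mathbf T}\xi_t\,E[\kappa_t(Z)e^{\xi'bZ}]=0\quad\text{for all }\xi\in\Xi.\tag{4}$$

By a *form* we mean a real homogeneous polynomial, possibly zero. For a form $p_t$ of degree $r\ge1$ on $\mathbf R^m$ and $\phi\in C_c^\infty(\mathbf O)$, set
$$\kappa_t\equiv\frac{p_t(\partial_z)\phi}{\pi},\qquad\text{so that}\qquad E[\kappa_t(Z)e^{\zeta'Z}]=(-1)^rp_t(\zeta)\int\phi(z)e^{\zeta'z}dz.\tag{5}$$
The moment $E_P[Y1\{T=t\}\kappa_t(Z)]$ is then an average $r$-th derivative of $E[Y1\{T=t\}|Z=z]$, and thus a local instrumental variable estimand of order $r$. For such $\kappa_t$, equation (4) is a polynomial identity.

### 4.2 Main Result

**Definition 4.1.** A *balancing system* of order $r\ge1$ for $A$ is a collection $\{p_t\}_{t\in A}$ of forms of degree $r$ on $\mathbf R^m$ such that
$$R(b,\xi)\equiv\xi_t\,p_t(b'\xi)\quad\text{is the same for all }t\in A,\qquad\text{for every }(b,\xi)\in\mathbf B\times\Xi.\tag{6}$$
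The system is *nontrivial* if $R$ is not identically zero. It is *positive* if it is nontrivial and, on $\mathbf B\times\Xi$,
$$R(b,\xi)=\sum_{S:\ A\subseteq S\subseteq\mathbf T,\ |S|=r+1}c_S(b)\prod_{s\in S}\xi_s\qquad\text{with all }c_S(b)\ge0.\tag{7}$$
We let $r^\star$ be the smallest order of a positive system, and set $r^\star=\infty$ if there is none. ∎

A positive system has order between $|A|-1$ and $d-1$. The $c_S(b)$ are the coefficients of $p_1(b'\xi)$ in the free variables $\xi_2,\dots,\xi_d$. Conditions (6) and (7) are therefore linear equalities and inequalities in finitely many unknowns. When $\mathbf B$ is finite, $r^\star$ can be found by solving at most $d-1$ linear programs.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) Suppose $r^\star<\infty$. Take a positive system and a nonzero $\phi\ge0$ in $C_c^\infty(\mathbf O)$. Define $\kappa_t$ by (5) for $t\in A$, and let $\kappa_t=0$ otherwise. Then $w\equiv\Upsilon_1(\kappa_1)$ is a bounded positive weight, and $\lambda_{Q_0}(w)$ and $E[w]$ are identified by*
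$$\lambda_{Q_0}(w)=E_P[Ya_T\kappa_T(Z)],\qquad E[w]=E_P[1\{T=1\}\kappa_1(Z)].\tag{8}$$

*(ii) Suppose $r^\star=\infty$. Then $\lambda_{Q_0}(w)$ is not identified for any positive weight $w$, even if the distribution of $\theta$ is known. Moreover, the model contains distributions $Q^+$ and $Q^-$ that agree with $Q_0$ on the law of $(\theta,Z)$, agree with each other on the law of $(Y,T,Z)$, and satisfy*
$$E_{Q^+}[a'Y^\star|\theta]>0>E_{Q^-}[a'Y^\star|\theta]\quad\text{almost surely.}\tag{9}$$
*If $|A|=2$, they can be chosen so that $Q^+(a'Y^\star>0)=Q^-(a'Y^\star<0)=1$.*

In case (i), equation (8) rules out any pair $Q^\pm$ with these properties. The existence of a positive system is thus equivalent both to the identification of some convex average and to the impossibility of sign reversal. The criterion depends on the distribution of types only through $\mathbf B$, so a parametric distribution for tastes cannot substitute for it. Nor can a wider bounded range for the instruments.

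The weights have a simple interpretation. The term $S$ in (7) places mass on individuals who, at some instrument value in the support of $\phi$, are indifferent among the treatments in $S$ and prefer them to all others. The coefficient $c_S(B)$ scales that mass. In Section 3.1, $S=\{1,2,3\}$ and $c_S=\beta^2$.

For part (ii), we construct $t$-invisible functions whose sum over $t\in A$ is strictly positive. We restrict attention to perturbations whose effects on the observable regressions are polynomials in $z$. At each degree, cancelling these effects is a finite dimensional problem whose only obstruction is a positive system of that order. Degrees up to $d-1$ suffice to make the sum positive for every type.

**Remark 4.1.** The failure of identification in part (ii) holds at every $Q_0$ satisfying our assumptions. The reversal in (9) occurs at a particular law of the data, at which it rules out any consistent test of the sign. At other laws, bounds may still be informative. ∎

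### 4.3 Signed Weights

When positivity fails, an average with some negative weights may still be identified. The next result says exactly when.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Then $\lambda_{Q_0}(w)$ is identified for some $w$ with $E|w|>0$ if and only if there is a nontrivial balancing system for $A$. In that case, some such $w$ is bounded and satisfies (8) with bounded $\kappa_t$.*

Navjeevan, Pinto and Santos (2023) show that a parameter can be identified through a limit of weighting moments without having a weighting representation itself. Theorem 4.2 shows that, in our model, such limits never make a comparison possible when weighting alone does not.

The theorem also shows that the common index assumption is essentially necessary when instruments are scarce.

**Corollary 4.1.** *Let $d\ge3$, $m=d-1$, and $z\mapsto Bz$ be almost surely a bijection onto $\mathbf V$. If $B=\beta\bar b$ as maps into $\mathbf V$, for a fixed $\bar b$ and a random scalar $\beta$, then every pair of treatments has $r^\star\le2$. Otherwise, some pair has no nontrivial system, and if $d=3$ then no set $A$ has one.*

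### 4.4 All Regular Effects

We now allow the contrast to vary with the type. A *treatment effect* is a parameter $\sum_tE[\ell_t(\theta)Y^\star(t)]$ with $\sum_t\ell_t=0$. We call it *regular* if $\ell_t=\Upsilon_t(\kappa_t)$ for some $\kappa_t\in L^2(P_Z)$. It is an *intention-to-treat* effect if the $\kappa_t$ can be taken equal to one another, in which case it depends only on $E[Y|Z]$.

By Lemma 4.1, the regular effects are the moments $E_P[Y\kappa_T(Z)]$ with $\kappa$ in
$$\mathcal K\equiv\Big\{\kappa\in L^2(P_Z)^d:\ \sum_t\Upsilon_t(\kappa_t)(b,\cdot)=0\text{ a.e. for every }b\in\mathbf B\Big\}.$$
This is also the set of $\kappa$ for which $E_Q[\kappa_T(Z)]=0$ under every $Q$ in the model with instrument density $\pi$. Each regular effect therefore comes from an equality restriction on choice probabilities, and each such restriction yields an effect. Goff (2024) notes that identified effects imply restrictions of this kind when instruments are discrete.

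To describe $\mathcal K$, we call forms $(p_1,\dots,p_d)$ of a common degree $r\ge1$ a *Slutsky relation* if
$$\sum_{t\in\mathbf T}\xi_t\,p_t(b'\xi)=0\quad\text{on }\mathbf B\times\Xi.\tag{10}$$
Such a relation implies $\sum_tp_t(\partial_z)P(T=t|Z=z)=0$ in the sense of distributions. The symmetry of cross-price effects is a case with $r=1$.

**Theorem 4.3.** *Let Assumptions 2.1 and 2.2 hold. Suppose $\pi$ is bounded above and away from zero on a convex open set $\mathbf Z$, and vanishes elsewhere.*

*(i) There are finitely many Slutsky relations $p^{(1)},\dots,p^{(k)}$ such that $\mathcal K$ is the closed linear span of the vectors $(p_t^{(i)}(\partial_z)\phi/\pi)_{t\in\mathbf T}$, with $i\le k$ and $\phi\in C_c^\infty(\mathbf Z)$.*

*(ii) All regular effects are intention-to-treat effects if and only if, for every Slutsky relation, $p_t(b'\xi)$ does not depend on $t$ on $\mathbf B\times\Xi$.*

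Thus every regular effect, including those that mix several margins, is a limit of averages of finitely many local instrumental variable estimands.

### 4.5 Examples Revisited

**Example 2.1 (cont.)** Only $r=1$ is possible for a positive system. Writing $p_1(\zeta)=-p_2(\zeta)=-\nu'\zeta$ gives $R=((b_1-b_2)\nu)\,\xi_1\xi_2$. Hence $r^\star<\infty$ exactly when some direction $\nu$ has $(b_1-b_2)\nu\ge0$ on $\mathbf B$, with strict inequality somewhere. This is monotonicity along $\nu$, together with relevance. ∎

**Example 2.2 (cont.)** Choose linear forms $l_s$ with $l_s(\bar b'\xi)=\xi_s$ on $\Xi$. For any $S\supseteq A$, the forms $p_t=\prod_{s\in S\setminus\{t\}}l_s$ give $R=\beta^{|S|-1}\prod_{s\in S}\xi_s$. If $\beta$ has a single sign, it follows that $r^\star=|A|-1$.

If $\beta$ takes both signs, a positive system must have even order, because $c_S(\beta\bar b)=\beta^rc_S(\bar b)$. Then $r^\star$ is the smallest even integer in $[|A|-1,d-1]$, and is infinite if there is none. Defiers therefore prevent identification of a convex average only when $d$ is even and the contrast involves every treatment. The binary model is the first such case. ∎

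**Example 2.3 (cont.)** Link two treatments if they belong to a common $\mathbf T_j$, and let $A=\{1,2\}$ with $d\ge3$. We claim that $r^\star$ is the length of the shortest path from 1 to 2, and that no nontrivial system exists if there is no path.

Here $(b'\xi)_{tj}=\beta_j\xi_t$. Given a path $1=t_0,\dots,t_r=2$ of distinct treatments with $t_{i-1},t_i\in\mathbf T_{j_i}$, set
$$p_1(\zeta)=\prod_{i=1}^r\zeta_{t_ij_i},\qquad p_2(\zeta)=\prod_{i=1}^r\zeta_{t_{i-1}j_i}.$$
This system is positive, since $R=\prod_{i=1}^r\beta_{j_i}\prod_{i=0}^r\xi_{t_i}$.

Conversely, take a nontrivial system of order $r$. Then (6) is a polynomial identity in the free variables $\beta$ and $\xi_1,\dots,\xi_{d-1}$. Take a monomial $\beta^\alpha\xi^\gamma$ of $R$. At most $r$ attributes have $\alpha_j>0$; let $S$ be the set of treatments reachable from 1 using only those. The monomial arises from both $\xi_1p_1$ and $\xi_2p_2$, so
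$$\sum_{s\in S}\gamma_s-\sum_{j:\,\mathbf T_j\subseteq S}\alpha_j$$
equals both $1$ and $1\{2\in S\}$. Hence $2\in S$. A shortest path using these attributes uses each at most once, so its length is at most $r$.

For instance, pricing treatment 1 and varying the travel time to treatment 2 identifies no comparison between them. Also varying both the price of and the travel time to a third treatment identifies a convex average. ∎

**Example 2.4 (cont.)** Identity (10) is polynomial in $b$, so it extends to all matrices. For $\xi\neq0$ the vector $b'\xi$ is then arbitrary, which forces $p_1=\dots=p_d$. In the setting of Theorem 4.3, all regular effects are therefore intention-to-treat effects. A balancing system yields the relation $(p_1,-p_2,0,\dots,0)$, so it is trivial when $d\ge3$. No number of instruments then identifies a nonzero weighted average of a fixed contrast. ∎

## 5 Estimation

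The order $r^\star$ also measures how hard the comparison is to estimate. To show this, we keep the distribution of $\theta$ fixed and let the instrument be $\delta Z$, where $Z$ satisfies Assumption 2.2(iii) and $\delta=\delta_n\in(0,1]$. The data are $n$ independent draws of $(Y,T,Z)$ with $T=T^\star(\delta Z)$. The case $\delta=1$ is the model studied so far.

### 5.1 A Weighting Estimator

Suppose $r^\star<\infty$ and that $\pi$ is known, as in an experiment. Take $\kappa_t$ from Theorem 4.1(i) for a system of order $r^\star$, and let
$$\hat\Delta\equiv\frac{\sum_{i=1}^nY_i\,a_{T_i}\kappa_{T_i}(Z_i)}{\sum_{i=1}^n1\{T_i=1\}\kappa_1(Z_i)}.$$
Its target is the convex average $\Delta_\delta\equiv E[w_\delta\,a'Y^\star]/E[w_\delta]$, where $w_\delta(b,u)\equiv\Upsilon_1(\kappa_1)(\delta b,u)$.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold and $n\delta_n^{2r^\star}\to\infty$. Then*
$$\hat\Delta-\Delta_{\delta_n}=O_P\big((n\delta_n^{2r^\star})^{-1/2}\big),$$
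*uniformly over the conditional distributions of $Y^\star$ given $\theta$. For fixed $\delta$, $\sqrt n(\hat\Delta-\Delta_\delta)$ is asymptotically normal with mean zero.*

The estimator requires neither the distribution of types nor any smoothness of outcomes. When $\pi$ is unknown, $\kappa_t$ is a known function divided by $\pi$, which is the structure used by the doubly robust estimators of Navjeevan, Pinto and Santos (2023).

### 5.2 Lower Bound

No procedure can determine the sign of effects of smaller order, even when all types share that sign.

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold and $r^\star<\infty$. There are a function $g>0$ and constants $\epsilon_0,C>0$ with the following property. For all $\epsilon\in(0,\epsilon_0]$, $\delta\in(0,1]$, and $n\ge1$, the model contains $Q^+$ and $Q^-$ that agree with $Q_0$ on the law of $(\theta,Z)$, satisfy*
$$E_{Q^\pm}[a'Y^\star|\theta]=\pm\epsilon g(\theta),$$
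*and induce laws for the sample within total variation distance $C\epsilon(n\delta^{2r^\star})^{1/2}$ of each other.*

The effective sample size is therefore $n\delta^{2r^\star}$. In Section 3.1, allowing for defiers lowers it from $n\delta^2$ to $n\delta^4$. In Example 2.3, each additional link between two treatments costs a factor $\delta^2$.

## 6 Conclusion

Under random coefficient selection, one polynomial identity decides whether instruments can compare treatments on a common population. Its positive solutions give the estimators, its order gives their precision, and its failure permits a complete reversal of sign. Because the identity depends only on how instruments may enter utility, it can be checked when an experiment is designed.

Our results rely on utilities that are linear in the instruments and on tastes of full support. The sign reversal carries over to any larger model, but we do not provide a corresponding criterion for general nonlinear utilities.

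# Appendix

Let $e_t\in\mathbf V$ be the class of the $t$-th unit vector, $\partial_t$ the derivative along $e_t$, and $\partial\equiv(\partial_1,\dots,\partial_d)'$. Since $\sum_t\partial_t=0$, an operator $q(\partial)$ is zero on $\mathbf V$ exactly when the polynomial $q$ vanishes on $\Xi$.

We use the coordinates $y_s\equiv v_1-v_s$, $s\ge2$, in which $\partial/\partial y_s=-\partial_s$. We write $\partial_y^S\equiv\prod_{s\in S}\partial/\partial y_s$ for $S\subseteq\{2,\dots,d\}$. Using another base treatment gives the same Lebesgue measure on $\mathbf V$.

Let $\mathbf C_t\equiv\{v:v_t\ge v_s\text{ for all }s\}$, $D_t\equiv\prod_{s\neq t}(-\partial_s)$, and $H(v)\equiv\max_sv_s-d^{-1}\sum_sv_s$. In the coordinates based at $t$, the cone $\mathbf C_t$ is the positive orthant. Hence, for every compactly supported distribution $\sigma$ on $\mathbf V$,
$$D_t(\sigma*1_{\mathbf C_t})=\sigma,\qquad\text{and}\qquad1_{\mathbf C_t}=\partial_tH+1/d.\tag{A.1}$$
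The operator $\partial_tD_t$ does not depend on $t$. Finally, let $A'\equiv A\setminus\{1\}$. The auxiliary Lemmas A.1–A.4 appear at the end of Section A.1.

## A.1 Proofs for Section 4

*Proof of Lemma 4.1.* Part (i) follows from the independence of $Z$ and $(Y^\star,\theta)$ and Fubini's theorem.

For part (ii), let $\bar y$ be the mean of $\rho$. Add $\epsilon g(\theta)(y-\bar y)\rho(dy)$ to the conditional law of $Y^\star(t)$ given $\theta$. By Assumption 2.2(ii), the result is a probability measure for small $\epsilon>0$. Keep the other conditional marginals and the law of $(\theta,Z)$, and make the potential outcomes independent given $\theta$.

The law of the data depends on the outcomes only through $E[Q(Y^\star(s)\in\cdot\,|\theta)1\{T^\star(z)=s\}]$ for $s\in\mathbf T$. These are unchanged because $g$ is $t$-invisible. The parameter changes by $\epsilon a_t\mathrm{Var}(\rho)E[wg]$, which must therefore be zero. ∎

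*Proof of Lemma 4.2.* Let $\sigma_t$ be the image of the signed measure $\kappa_t\,dP_Z$ under $z\mapsto-bz$. It has compact support, and
$$\Upsilon_t(\kappa_t)(b,\cdot)=\sigma_t*1_{\mathbf C_t}\ \text{ a.e.},\qquad\langle\sigma_t,e^{-\xi'v}\rangle=E[\kappa_t(Z)e^{\xi'bZ}].$$
A compactly supported distribution is determined by its Laplace transform. Part (i) thus follows from (A.1), and (4) is equivalent to $\sum_t\partial_t\sigma_t=0$.

If $\sum_t\sigma_t*1_{\mathbf C_t}=0$, then applying the common operator $\partial_tD_t$ gives $\sum_t\partial_t\sigma_t=0$, so (4) holds. Whenever (4) holds, its linear term in $\xi$ shows that all $E[\kappa_t(Z)]$ equal one number $c$. By (A.1),
$$\sum_t\sigma_t*1_{\mathbf C_t}=\Big(\sum_t\partial_t\sigma_t\Big)*H+c=c.$$
These two observations give both directions of part (ii). ∎

*Proof of Theorem 4.1.* For part (i), fix $t\in A'$. Apply Lemma 4.2(ii) to the vector with $\kappa_1$ in position 1, $-\kappa_t$ in position $t$, and zeros elsewhere. By (5) and (6), it gives $\Upsilon_t(\kappa_t)(b,\cdot)=w(b,\cdot)$ almost everywhere, for every $b\in\mathbf B$. Lemma 4.1(i) then yields the first equality in (8) for every $Q$ in the model that induces $P$. The second follows from the definition of $\Upsilon_1$. Also, $w$ is bounded because $\kappa_1$ is.

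To show that $w$ is positive, let $\phi_b$ be the image of $\phi(z)dz$ under $z\mapsto-bz$. Integration by parts gives $\sigma_1=p_1(-b'\partial)\phi_b$. Dividing (7) by $\xi_1$ gives $p_1(-b'\partial)=\sum_Sc_S(b)\partial_y^{S\setminus\{1\}}$. Therefore
$$w(b,\cdot)=\sum_Sc_S(b)\,\phi_b*\Gamma_S,\qquad\Gamma_S\equiv\partial_y^{S\setminus\{1\}}1_{\mathbf C_1}.\tag{A.2}$$
Here $\Gamma_S$ is Lebesgue measure on the face of $\mathbf C_1$ where $y_s=0$ for $s\in S\setminus\{1\}$. It is a unit mass when $S=\mathbf T$.

Thus $w(b,\cdot)\ge0$ almost everywhere, and it is nonzero whenever some $c_S(b)>0$. This happens on a nonempty relatively open subset of $\mathbf B$, which has positive probability. Since $f>0$, we conclude that $E[w]>0$.

For part (ii), Lemma A.4 provides $t$-invisible functions $g_t$, $t\in A$, with $g\equiv\sum_{t\in A}g_t>0$. If $\lambda_{Q_0}(w)$ were identified, Lemma 4.1(ii) would give $E[wg]=0$. This is impossible for a positive weight.

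Next set $h_t\equiv g_t/a_t$ for $t\in A$ and $h_t\equiv0$ otherwise. Take $\epsilon>0$ with $12\epsilon|h_t|\le1$ for all $t$. Under $Q^\pm$, keep the law of $(\theta,Z)$ and give $Y^\star(t)$ the conditional density
$$1\pm6\epsilon h_t(\theta)(2y-1),\qquad y\in[0,1].\tag{A.3}$$
Generate all potential outcomes as quantile transforms of one uniform variable independent of $(\theta,Z)$.

The mean of (A.3) is $1/2\pm\epsilon h_t$. Hence $E_{Q^\pm}[a'Y^\star|\theta]=\pm\epsilon g$, which gives (9). The density of $(Y,T)$ at $(y,t)$ given $Z=z$ is
$$Q_0(T^\star(z)=t)\pm6\epsilon(2y-1)E[h_t(\theta)1\{T^\star(z)=t\}].\tag{A.4}$$
The last expectation is zero, so $Q^+$ and $Q^-$ induce the same law.

Finally, every interior quantile of (A.3) is strictly increasing in $\pm h_t$. If $A=\{1,2\}$, then $a_1(h_1-h_2)=g>0$. Hence $\pm a'Y^\star>0$ almost surely under $Q^\pm$. ∎

*Proof of Theorem 4.2.* Given a nontrivial system, define $\kappa_t$ and $w$ as in Theorem 4.1(i). The proof of (8) did not use positivity. By (5) and Lemma 4.2(i), $w(b,\cdot)$ is nonzero whenever $R(b,\cdot)$ is. Hence $E|w|>0$.

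Conversely, suppose every system is trivial and $\lambda_{Q_0}(w)$ is identified. Fix an integer $j\ge1$ and a monomial $q$ on $\mathbf V$. Apply Lemma A.1 with $N=\deg q+d$. Let $\mathbf E$ be any Borel set of matrices on which $\|b\|$ and $M(b)$ are bounded. By Lemma A.1(ii), there are polynomials $G_b$ of degree at most $N-1$, with bounded coefficients and equal to zero off $\mathbf E$, such that
$$k_{b,G_b}=1_{\mathbf E}(b)\,q\,1_{K_b}.$$

For $1\le r\le N-1$, consider the finite dimensional linear space
$$\mathcal S_r\equiv\big\{E[\mathcal A^r_B(0,W_B)]:\ b\mapsto W_b\text{ measurable, }M(b)\|W_b\|\text{ bounded}\big\}.$$
If a functional $p$ annihilates $\mathcal S_r$, then $p\mathcal A_B^r(0,\cdot)=0$ almost surely. By Lemma A.2(i), $p$ is a balancing system. It is trivial by hypothesis, so $p\mathcal A_B^r=0$ almost surely. It follows that $E[\mathcal A_B^r(G_B^r,0)]\in\mathcal S_r$. We may therefore choose $W_b^{r+1}$ such that $E[\mathcal A_B^r(G_B^r,W_B^{r+1})]=0$.

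Lemma A.1(iii) now provides $t$-invisible functions $g_t$ with sum $k_{b,G_b}(-u)/f(u|b)$. By Lemma 4.1(ii),
$$E\Big[1_{\mathbf E}(B)\int_{K_B}w(B,-x)q(x)\,dx\Big]=0.$$
Since $\mathbf E$ was arbitrary, the inner integral vanishes almost surely. This holds simultaneously for the countably many pairs $(j,q)$.

By Assumption 2.2(i), $w(b,\cdot)$ is locally integrable for almost every $b$. Polynomials are dense in the continuous functions on a cube, and the cubes $K_b$ exhaust $\mathbf V$ as $j\to\infty$. Hence $w=0$ almost surely. ∎

*Proof of Corollary 4.1.* The first claim was shown in Example 2.2 (cont.).

For a bijective $b\in\mathbf B$, let $\nu_t(b)\in\mathbf R^m$ solve $b\nu_t(b)=e_t$ in $\mathbf V$. Then $\xi_t=\nu_t(b)'\zeta$ at $\zeta=b'\xi$, and $\zeta$ ranges over $\mathbf R^m$. A nontrivial system for $\{t,s\}$ has nonzero $p_t,p_s$ and satisfies
$$(\nu_t(b)'\zeta)\,p_t(\zeta)=(\nu_s(b)'\zeta)\,p_s(\zeta).$$
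For any two bijective $b,\tilde b\in\mathbf B$, it follows that
$$(\nu_t(b)'\zeta)(\nu_s(\tilde b)'\zeta)=(\nu_t(\tilde b)'\zeta)(\nu_s(b)'\zeta).$$

Since $d\ge3$, the vectors $\nu_t(b)$ and $\nu_s(b)$ are linearly independent. Unique factorization then gives $(\nu_t(\tilde b),\nu_s(\tilde b))=\gamma(\nu_t(b),\nu_s(b))$ for a scalar $\gamma\neq0$. If this holds for all pairs $\{1,s\}$, the scalar is common and $\tilde b=b/\gamma$ as maps into $\mathbf V$. When $d=3$, one pair suffices because any two of the $\nu_t(b)$ form a basis. Finally, a nontrivial system for $A$ restricts to one for each pair in $A$. ∎

*Proof of Theorem 4.3.* The Slutsky relations span a graded submodule of $\mathbf R[\zeta]^d$. By Hilbert's basis theorem, it is generated by finitely many relations $p^{(i)}$. By (5) and Lemma 4.2(ii), the vectors in part (i) belong to $\mathcal K$, and $\mathcal K$ is closed.

For $\kappa\in\mathcal K$ and $r\ge1$, expanding (4) in powers of $\xi$ shows that
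$$p_t^{\kappa,r}(\zeta)\equiv E[\kappa_t(Z)(\zeta'Z)^r],\qquad t\in\mathbf T,\tag{A.5}$$
is a Slutsky relation.

Let $h\in L^2(P_Z)^d$ be orthogonal to the vectors in part (i). It suffices to show that $h\perp\mathcal K$. In the sense of distributions, $h$ solves
$$\sum_tp_t^{(i)}(\partial_z)h_t=0\quad\text{on }\mathbf Z,\qquad i=1,\dots,k.\tag{A.6}$$
Each equation is homogeneous, so the system is preserved by dilations and by mollification. Hence $h$ is an $L^2$ limit of smooth solutions defined on convex neighborhoods of the closure of $\mathbf Z$.

We now use the approximation theorem of Ehrenpreis and Malgrange (Hörmander, 1990, Section 7.6). It states that, on a convex open set, every smooth solution of a system of linear differential equations with constant coefficients and zero right-hand side is a locally uniform limit of finite sums of solutions $q(z)e^{\zeta'z}$. Here $q$ is a vector of polynomials and $\zeta\in\mathbb C^m$.

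These solutions are entire. Since (A.6) is real and homogeneous, the real parts of their Taylor components of each degree also solve it. It therefore suffices to consider a solution $h$ whose entries are forms of one degree $r$.

If $r=0$, then $h\perp\mathcal K$ because $E[\kappa_t(Z)]=0$. If $r\ge1$, Taylor's formula gives
$$\sum_tE[\kappa_t(Z)h_t(Z)]=\frac1{r!}\sum_tp_t^{\kappa,r}(\partial_z)h_t=0,$$
because (A.5) lies in the module generated by the $p^{(i)}$. This proves part (i).

For part (ii), suppose $p_t(b'\xi)$ is free of $t$ for every relation. By (A.5) and Lemma 4.2(i), each $\kappa\in\mathcal K$ then has $\Upsilon_t(\kappa_t)=\Upsilon_t(\kappa_1)$ for all $t$.

Conversely, take a relation and define $\kappa$ by (5) with a nonzero $\phi\ge0$. If $\Upsilon_t(\kappa_t)=\Upsilon_t(\kappa_0)$ for all $t$ and some $\kappa_0$, then Lemma 4.2(i) and (5) show that $p_t(b'\xi)$ is free of $t$. ∎

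The auxiliary lemmas use the following notation. For a polynomial $G$ on $\mathbf V$, let $G^r$ be its part of degree $r$ and $\|G\|$ the largest absolute value of its coefficients in $y$. The norm of a tuple is the largest norm of its entries.

For $r\ge1$, let $\mathcal X_r$ be the space of pairs $(G,W)$, where $G$ is a form of degree $r$ on $\mathbf V$ and $W=(W_t)_{t\in A'}$ consists of forms of degree $r+1$. Let $\mathcal A_b^r(G,W)$ be the vector of forms in $z$, indexed by $A$, with entries
$$\Big(G+\sum_{s\in A'}\partial_1W_s\Big)(bz)\quad\text{for }t=1,\qquad\quad-(\partial_tW_t)(bz)\quad\text{for }t\in A'.$$
For $r\le d-1$, let $\mathcal X_r^+$ be the open convex cone of pairs in which every square-free monomial of degree $r$ has a strictly positive coefficient in $G$.

**Lemma A.1.** *Let Assumption 2.2 hold and fix integers $j\ge1$ and $N\ge d$. Set $L\equiv j+2\bar z\|b\|$ and $K_b\equiv\{v:\max_s|y_s|\le L\}$. There are a finite measurable $M(b)\ge1+\max_{r\le N}\|\mathcal A_b^r\|$ and functions $k_{b,G}$ on $\mathbf V$, linear in the polynomial $G$ and jointly measurable, such that:*

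*(i) If $\partial_y^SG>0$ on $K_b$ for every $S\subseteq\{2,\dots,d\}$, including the empty set, then $k_{b,G}$ is strictly positive where $\max_sy_s\le L$ and zero elsewhere.*

*(ii) If $q$ is a polynomial and $G(y)=\int_{-L}^{y_2}\cdots\int_{-L}^{y_d}q$, then $k_{b,G}=q1_{K_b}$.*

*(iii) Let the constant $G_b^0$ and the pairs $(G_b^r,W_b^{r+1})\in\mathcal X_r$, $1\le r<N$, be measurable in $b$, with norms bounded by a constant times $1/M(b)$. Put $G_b\equiv\sum_{r=0}^{N-1}G_b^r$. Then there are admissible $g_t$, $t\in A$, with $\sum_{t\in A}g_t(b,u)=k_{b,G_b}(-u)/f(u|b)$ and*
$$\big(E[g_t(\theta)1\{T^\star(z)=t\}]\big)_{t\in A}=\sum_{r=1}^{N-1}E\big[\mathcal A_B^r(G_B^r,W_B^{r+1})\big](z)\quad\text{for }\|z\|\le\bar z.\tag{A.7}$$

*Proof.* Let $\underline f_b(x)\equiv\eta(b,-x)f(-x|b)$. Let $\psi_b(\tau)>0$ be its minimum over the cube $\max_s|y_s|\le\tau$. Let $\omega_b$ be the probability density on $(-\infty,-L)$ proportional to $e^y\psi_b(|y|)$.

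Set $k_{b,G}(y)=0$ if some $y_s>L$. Otherwise, let $S=\{s:y_s\ge-L\}$ and $\hat y_s=\max\{y_s,-L\}$, and set
$$k_{b,G}(y)\equiv(\partial_y^SG)(\hat y)\prod_{s\in\{2,\dots,d\}\setminus S}\omega_b(y_s).$$
Claims (i) and (ii) are immediate.

This construction is the tensor product of the univariate map $q\mapsto q'1_{[-L,L]}+q(-L)\omega_b$. The integral of that function up to any $y\in[-L,L]$ is $q(y)$. Since $\mathbf C_1$ is the positive orthant, we obtain
$$k_{b,G}*1_{\mathbf C_1}=G\quad\text{on }K_b.\tag{A.8}$$
If $G$ is constant, then $k_{b,G}$ vanishes unless all $y_s<-L$. For such a point $x$ and $v\in K_b$, the difference $v-x$ is interior to $\mathbf C_1$. Hence
$$k_{b,G}*1_{\mathbf C_2}=0\quad\text{on }K_b\quad\text{for constant }G.\tag{A.9}$$

Next fix $\chi\in C_c^\infty(\mathbf V)$ equal to one near the cube $\max_s|y_s|\le1$. For a polynomial $W$, let $\tilde k_{b,W}\equiv\partial_1D_1(\chi(\cdot/L)W)$. By (A.1) and $\partial_1D_1=\partial_tD_t$,
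$$\tilde k_{b,W}*1_{\mathbf C_t}=\partial_tW\quad\text{on }K_b,\text{ for every }t.\tag{A.10}$$

We now bound these functions. The density $\omega_b$ is bounded, and is at most a constant times $\psi_b(|y|)$. Where $k_{b,G}\neq0$ outside $K_b$, the largest $|y_s|$ occurs at some $s\notin S$. There, the product of the $\omega_b(y_s)$ is at most a constant times $\underline f_b$. Moreover, $\underline f_b$ is bounded away from zero on the support of $\chi(\cdot/L)$, which contains $K_b$. All these constants are measurable in $b$. We may thus choose $M(b)$ as stated so that, for polynomials of degree at most $N$,
$$|k_{b,G}|\le M(b)\|G\|\underline f_b,\qquad|\tilde k_{b,W}|\le M(b)\|W\|\underline f_b.$$

For (iii), let $W_{t,b}\equiv\sum_rW_{t,b}^{r+1}$ and define
$$k_1\equiv k_{b,G_b-G_b^0}+\sum_{s\in A'}\tilde k_{b,W_{s,b}},\qquad k_t\equiv1\{t=2\}k_{b,G_b^0}-\tilde k_{b,W_{t,b}}\quad(t\in A').$$
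Put $g_t(b,u)\equiv k_t(-u)/f(u|b)$. These functions are admissible by the preceding bounds, and they have the required sum. A change of variables gives
$$E[g_t(\theta)1\{T^\star(z)=t\}|B=b]=(k_t*1_{\mathbf C_t})(bz).$$
Since $bz\in K_b$ for $\|z\|\le\bar z$, result (A.7) follows from (A.8)–(A.10). ∎

Every linear functional on vectors $(q_t)_{t\in A}$ of forms of degree $r$ in $z$ can be written as $\sum_tp_t(-\partial_z)q_t$, for forms $p_t$ of degree $r$. We identify the functional with $p=\{p_t\}_{t\in A}$.

**Lemma A.2.** *(i) If $p\mathcal A_B^r(0,\cdot)=0$ almost surely, then $p$ is a balancing system. If that system is trivial, then $p\mathcal A_b^r=0$ for all $b\in\mathbf B$.*

*(ii) If $r\le d-1$ and almost surely $p\mathcal A_B^r\ge0$ on $\mathcal X_r^+$, then $p$ is a balancing system that is either trivial or positive.*

*Proof.* The hypotheses are closed conditions on $b$, so they hold on all of $\mathbf B$. Write $p_1(b'\xi)=\sum_\alpha c_\alpha(b)\xi^\alpha$ in the free variables $\xi_2,\dots,\xi_d$, and $G=\sum_\alpha G_\alpha y^\alpha$. The chain rule gives
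$$p\mathcal A_b^r(G,W)=\sum_\alpha\alpha!\,c_\alpha(b)G_\alpha+\sum_{t\in A'}\big[\partial_1p_1(-b'\partial)-\partial_tp_t(-b'\partial)\big]W_t.\tag{A.11}$$
The second sum vanishes for all $W$ exactly when (6) holds at $b$. If the system is trivial, then all $c_\alpha(b)$ vanish as well. This proves (i).

On $\mathcal X_r^+$, both $W$ and the coefficients of monomials that are not square-free are unrestricted. Nonnegativity of (A.11) thus implies that $p$ is a balancing system, that $c_\alpha(b)=0$ unless $\alpha$ is square-free, and that the remaining $c_\alpha(b)$ are nonnegative. Hence
$$R(b,\xi)=\sum_{S\ni1,\ |S|=r+1}c_S(b)\prod_{s\in S}\xi_s\qquad\text{with }c_S(b)\ge0.$$

It remains to show that only sets containing $A$ appear. This is automatic if $d=2$. If $d\ge3$ and $t\in A'$, then $R$ vanishes on $\Xi\cap\{\xi_t=0\}$. On that subspace the $\xi_s$ with $s\neq1,t$ are free, and $\xi_1$ is a nonzero linear form. Therefore $c_S(b)=0$ unless $t\in S$. ∎

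The next lemma is a version of the separation argument of Stiemke (1915) and Dalang, Morton and Willinger (1990).

**Lemma A.3.** *Let $1\le r\le d-1$ and $r<r^\star$. Let $\tau(b)>0$ be measurable, with $\tau(b)\|\mathcal A_b^r\|\le1$. Then there is a measurable $x_b\in\mathcal X_r^+$ with $\|x_b\|\le\tau(b)$ and $E[\mathcal A_B^rx_B]=0$.*

*Proof.* Let $\mathcal D$ be the set of vectors $E[\mathcal A_B^rx_B]$, over measurable $x_b\in\mathcal X_r^+$ with $\|x_b\|/\tau(b)$ bounded. It is a nonempty convex subset of a finite dimensional space. If $0\in\mathcal D$, the claim follows by rescaling.

Otherwise, there is a functional $p$ that is nonnegative on $\mathcal D$ and strictly positive at some point of $\mathcal D$ (Rockafellar, 1970, Theorems 11.1 and 11.3). Fix $x\in\mathcal X_r^+$ and let $\mathbf E\equiv\{b:p\mathcal A_b^rx<0\}$. Take
$$x_b=\tau(b)\big(1_{\mathbf E}(b)+\epsilon\big)x$$
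and let $\epsilon\downarrow0$. This shows that $\mathbf E$ has probability zero.

Applying this to a countable dense set of $x$, we find that almost surely $p\mathcal A_B^r\ge0$ on $\mathcal X_r^+$. Since $r<r^\star$, Lemma A.2 implies that $p$ is a trivial system and that $p\mathcal A_B^r=0$ almost surely. Thus $p$ vanishes on $\mathcal D$, a contradiction. ∎

**Lemma A.4.** *Let Assumption 2.2 hold. There are admissible $g_t$, $t\in A$, with $\sum_{t\in A}g_t>0$, such that on $\|z\|\le\bar z$ each $E[g_t(\theta)1\{T^\star(z)=t\}]$ is a polynomial with no terms of degree below $r^\star$. In particular, $g_t$ is $t$-invisible if $r^\star=\infty$.*

*Proof.* Apply Lemma A.1 with $j=1$ and $N=d$, and set $G_b^0\equiv1/M(b)$. We choose $(G_b^r,W_b^{r+1})\in\mathcal X_r^+$ recursively for $r=1,\dots,d-1$.

Let $\gamma_r(b)>0$ be the smallest coefficient, in $\sum_{i<r}G_b^i$, of a square-free monomial of degree below $r$. Choose a measurable $\tau_r(b)\in(0,1/M(b)]$ so small that every form $G$ of degree $r$ with $\|G\|\le\tau_r(b)$ satisfies
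$$|\partial_y^SG|\le\gamma_r(b)/d\quad\text{on }K_b,\text{ for all }S.\tag{A.12}$$
If $r<r^\star$, take $(G_b^r,W_b^{r+1})$ from Lemma A.3 with $\tau=\tau_r$. If $r\ge r^\star$, take $\tau_r(b)$ times a fixed element of $\mathcal X_r^+$ of norm one.

Let $G_b\equiv\sum_{r=0}^{d-1}G_b^r$, and fix $S\subseteq\{2,\dots,d\}$. The operator $\partial_y^S$ annihilates the parts of degree below $|S|$. It maps the part of degree $|S|$ to its coefficient on $\prod_{s\in S}y_s$, which is positive. By (A.12), each of the at most $d-1$ higher parts contributes at most $1/d$ of that coefficient in absolute value. Hence $\partial_y^SG_b>0$ on $K_b$.

Take $g_t$ from Lemma A.1(iii). The terms of (A.7) with $r<r^\star$ vanish by construction. By Lemma A.1(i), $\sum_tg_t(b,u)$ is strictly positive except on the set $\{\max_sy_s(-u)>L\}$, where it is zero.

On that set, some $s$ has $y_s(u+bz)<0$ for all $\|z\|\le\bar z$, so treatment 1 is never chosen. Adding $\eta$ times the indicator of the set to $g_1$ therefore leaves (A.7) unchanged and makes the sum strictly positive everywhere. ∎

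## A.2 Proofs for Section 5

*Proof of Theorem 5.1.* Replacing $B$ by $\delta B$ preserves the positive system and multiplies each $c_S$ by $\delta^{r^\star}$. Hence (8) holds for $w_\delta$. By (A.2),
$$\delta^{-r^\star}E[w_\delta]=\sum_SE\Big[c_S(B)\iint\phi(z)f(v-\delta Bz|B)\,\Gamma_S(dv)\,dz\Big].$$
The right side is strictly positive for every $\delta\in[0,1]$, and lower semicontinuous in $\delta$ by Fatou's lemma. Thus $E[w_\delta]\ge c\,\delta^{r^\star}$ for some $c>0$.

Let $J_i\equiv1\{T_i=1\}\kappa_1(Z_i)$ and $\Psi_i\equiv Y_ia_{T_i}\kappa_{T_i}(Z_i)-\Delta_\delta J_i$. Then $\hat\Delta-\Delta_\delta=\bar\Psi/\bar J$, where bars denote sample means. By (8), $E[\Psi_i]=0$ and $E[J_i]=E[w_\delta]$.

Since $|\Delta_\delta|\le\sum_t|a_t|$, both variables are bounded uniformly in $\delta$ and in the distribution of outcomes. Chebyshev's inequality gives $\bar\Psi=O_P(n^{-1/2})$ and $\bar J/E[w_\delta]=1+o_P(1)$, uniformly. This proves the rate. For fixed $\delta$, the central limit theorem gives a normal limit with variance $\mathrm{Var}(\Psi_i)/E[w_\delta]^2$. ∎

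*Proof of Theorem 5.2.* Take $g_t$ from Lemma A.4, let $g\equiv\sum_{t\in A}g_t$, and define $Q^\pm$ by (A.3). This is possible for all $\epsilon$ below some $\epsilon_0>0$, and gives $E_{Q^\pm}[a'Y^\star|\theta]=\pm\epsilon g$. Let $P^\pm$ be the induced laws of one observation, and $P^0$ the law at $\epsilon=0$.

By Lemma A.4, $|E[h_t(\theta)1\{T^\star(\delta z)=t\}]|\le C_1\delta^{r^\star}$ for $\|z\|\le\bar z$. By Assumption 2.2(i), each choice probability is positive and continuous, and hence bounded away from zero on that ball. Formula (A.4), evaluated at $\delta z$, therefore gives
$$\chi^2(P^\pm,P^0)\le C_2\,\epsilon^2\delta^{2r^\star}.$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence and adds over independent observations. Pinsker's inequality and the triangle inequality then bound the total variation distance between the two sample laws by $(2C_2n\epsilon^2\delta^{2r^\star})^{1/2}$. ∎
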